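# Inflection Points of Bernoulli Sums and a Darroch Rule of Every Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

The patchwork rejection technique of Stadlober and Zechner [15] reflects a histogram near its inflection points, which they compute in closed form for three families. We ask whether moments alone locate these points for every finite sum of independent, nondegenerate Bernoulli variables. They do, and they locate the sign changes of all higher differences as well. For every $r\ge1$, the first $r$ moments determine an explicit polynomial with $r$ real zeros. The $j$-th sign change of the $r$-th difference of the probabilities lies at distance less than 1 from its $j$-th zero, and the constant 1 is best possible for all $r$ and $j$. The case $r=1$ is Darroch's rule for the mode. We deduce a mean value theorem: an $r$-th difference whose arguments meet the support has the same sign as the $r$-th derivative, at some intermediate point, of the normal density with the same mean and variance.

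Categories and Subject Descriptors: G.3 [**Probability and Statistics**]: Distribution functions; Random number generation

General Terms: Theory, Algorithms

Additional Key Words and Phrases: Poisson binomial distribution, Darroch's rule, inflection points, Hermite polynomials, patchwork rejection

## 1 Introduction

A rejection algorithm needs information about the shape of its target distribution. Universal methods for log-concave distributions, such as [7], start from the mode. Patchwork rejection [15] also needs the interval on which the histogram is concave, because every nontrivial reflection center must lie in it. For Poisson, binomial and hypergeometric distributions, Stadlober and Zechner obtain this interval from a quadratic equation, and its ends turn out to be about one standard deviation from the mode. Their calculation depends on a rational formula for $p_k/p_{k-1}$.

These distributions are sums of independent Bernoulli variables or limits of such sums (see [13]). A general Bernoulli sum has no such formula. Nevertheless, Darroch's rule [2] says that its mode differs from its mean $\mu$ by less than 1. This raises the question studied here: *do the mean and the variance determine the inflection points as precisely as the mean determines the mode?*

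The answer is yes. With variance $\sigma^2>0$ and $\rho=\sqrt{\sigma^2+1/4}$, the histogram of any Bernoulli sum is, on its support,

$$\text{strictly concave where } |k-\mu|\le\rho-\tfrac12,\qquad \text{strictly convex where } |k-\mu|\ge\rho+\tfrac12 .$$

At most one integer on each side remains undecided.

This is the second case of a general rule. Theorem 1 shows that the first $r$ moments confine each sign change of the $r$-th difference to at most two adjacent integers. The error bound does not grow with $r$, and it does not depend on the number of summands or their parameters. Theorem 2 uses only $\mu$ and $\sigma$. It places the $j$-th sign change between $\mu+\sigma h_j-1$ and $\mu+\sigma h_j+r$, where $h_j$ is the $j$-th zero of the Hermite polynomial of degree $r$.

The closest earlier results compare two probabilities. They include Darroch's theorem, the work of Samuels [14] and Gnedin [4] on modes, Pitman's bounds on consecutive ratios [13], and Kleiner's recent sharp thresholds on the mean for $p_{k+d}>p_k$ [8]. For higher differences the *number* of sign changes is classical; see Kwaśnicki and Wszoła [9]. Their *location* is classical in the binomial and Poisson cases, through Krawtchouk and Charlier polynomials. Hermite polynomials also arise in limit theorems for the related Jensen polynomials [1], [5], but those statements are asymptotic. Mattner [12] reduces extremal problems with $r$ prescribed moments to shifted convolutions of $r$ binomials; our proof does not use such a reduction. We know of no earlier sharp location rule for general Bernoulli sums for any $r\ge2$.

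Section 2 contains the two theorems and their application to inflection points. Section 3 derives a set-up procedure and polynomial hats and squeezes. Two examples are given in Section 4. Appendix A contains the proof of an interlacing lemma and the proof of sharpness.

## 2 The Location Rules

Let $X$ be a sum of $n\ge1$ independent Bernoulli variables with success probabilities $a_i\in(0,1)$. Put $b_i=1-a_i$ and

$$P(z)=\prod_{i=1}^n(b_i+a_iz)=\sum_k p_kz^k,\qquad \mu=\sum_i a_i,\qquad \sigma^2=\sum_i a_ib_i .$$

We set $p_k=0$ outside $\{0,\dots,n\}$ and $\nabla p_k=p_k-p_{k-1}$. Writing $[z^k]$ for the coefficient of $z^k$, we have

$$\nabla^rp_k=[z^k]\,(1-z)^rP(z). \tag{1}$$

This vanishes unless $0\le k\le n+r$, and it is nonzero at both ends of that range.

A *sign change* is a pair $u<u'$ such that $\nabla^rp_u\,\nabla^rp_{u'}<0$ and all terms between them vanish. Every integer $m$ with $u\le m<u'$ is called a *position* of this sign change. For $r=1$ the positions are exactly the modes.

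### 2.1 Moment polynomials

Define monic polynomials $q_r$ of degree $r$ by

$$\sum_{r\ge0}q_r(x)\frac{t^r}{r!}=\frac{(1+t)^x}{P(1+t)} . \tag{2}$$

Equivalently, $q_r$ is the unique polynomial with

$$E\,q_r(x+X)=(x)_r=x(x-1)\cdots(x-r+1). \tag{3}$$

It depends only on the first $r$ moments of $X$. With cumulants $\kappa_3,\kappa_4$ and $y=x-\mu-(r-1)/2$, the first four cases are

$$
\begin{aligned}
q_1&=y,\qquad q_2=y^2-\sigma^2-\tfrac14,\qquad q_3=y^3-(3\sigma^2+1)y-\kappa_3,\\
q_4&=y^4-\left(6\sigma^2+\tfrac52\right)y^2-4\kappa_3y+3\sigma^4+\tfrac52\sigma^2-\kappa_4+\tfrac9{16}.
\end{aligned}\tag{4}
$$

The proofs require real multiplicities. A *system* $S$ is a finite, possibly empty, list of pairs $(a_i,\nu_i)$ with $a_i\in[0,1]$ and $\nu_i>0$. Its polynomials are defined by

$$G_S(x,t)=(1+t)^x\prod_i(1+a_it)^{-\nu_i}=\sum_{r\ge0}q_r^S(x)\frac{t^r}{r!}. \tag{5}$$

The system is *proper* if some $a_i$ lies in $(0,1)$. We write $S+c$ for the system obtained by appending $(c,1)$. The system of $X$ has all $\nu_i=1$.

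**Lemma 1.** (Zeros of the moment polynomials)
*Let $S$ be a system and $r\ge1$.*

(a) *$q_r^S$ has real zeros $x_1(S)<\dots<x_r(S)$. Their gaps are at least 1, and greater than 1 if $S$ is proper.*

(b) *As $c$ runs through $[0,1]$, the zero $x_j(S+c)$ increases strictly and continuously from $x_j(S)$ to $x_j(S)+1$.*

The proof is in Appendix A. Part (a) is related to the theorem of Leake and Ryder [10] that finite difference convolution preserves gaps of size at least 1. For integer multiplicities, their theorem reduces the non-strict assertion to the case of one summand.

### 2.2 Location by $r$ moments

**Theorem 1.** (Darroch's rule of order $r$)
*Let $r\ge1$ and let $x_1<\dots<x_r$ be the zeros of $q_r$. Put $x_0=-\infty$ and $x_{r+1}=\infty$.*

1. *If $0\le j\le r$ and the integer $k\in[0,n+r]$ satisfies $x_j+1\le k\le x_{j+1}$, then*
$$(-1)^j\,\nabla^rp_k>0 .$$
2. *The sequence $\nabla^rp$ has exactly $r$ sign changes, and every position $m$ of the $j$-th one satisfies*
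$$|m-x_j|<1 .$$
3. *For all $1\le j\le r$, the infimum of $m-x_j$ over all Bernoulli sums is $-1$ and the supremum is $1$.*

The proof rests on two lemmas. Let $S$ be the system of $X$, and for fixed $r$ and $k$ put

$$\delta_i=[z^k]\,\frac{(1-z)^{r+1}P(z)}{b_i+a_iz},\qquad i=1,\dots,n .$$

The first lemma pairs this difference, in which summand $i$ is deleted, with the moment polynomial in which summand $i$ is doubled.

**Lemma 2.** (Bilinear identity)
*For every integer $k$,*

$$q_{r+1}(k)\,\nabla^rp_k+\sum_{i=1}^na_ib_i\,q_r^{S+a_i}(k)\,\delta_i=0 . \tag{6}$$

**Proof.** Let $\Phi(z)=z^{-k}(z-1)^{r+1}P(z)$ and

$$\Lambda(z)=\frac{z\Phi'(z)}{\Phi(z)}=-k+\frac{(r+1)z}{z-1}+\sum_i\frac{a_iz}{b_i+a_iz}.$$

The rational function

$$K(z,w)=\frac{\Phi(z)}{\Phi(w)}\cdot\frac1{z(z-w)}$$

has no pole on the torus $|z|=\frac13$, $|w-1|=\frac13$. Its second factor is homogeneous of degree $-2$, so

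$$
\begin{aligned}
\partial_z(zK)+\partial_w(wK)&=\big(\Lambda(z)-\Lambda(w)\big)K\\
&=\frac{\Phi(z)}{z\,\Phi(w)}\left(-\frac{r+1}{(z-1)(w-1)}+\sum_i\frac{a_ib_i}{(b_i+a_iz)(b_i+a_iw)}\right).
\end{aligned}
$$

The left side integrates to zero over the torus. Each term on the right is a function of $z$ times a function of $w$. By (1) and (5), the residues are

$$\operatorname*{Res}_{z=0}\frac{\Phi(z)}{z(z-1)}=(-1)^r\nabla^rp_k,\qquad \operatorname*{Res}_{w=1}\frac1{(w-1)\Phi(w)}=\frac{q_{r+1}(k)}{(r+1)!},$$

$$\operatorname*{Res}_{z=0}\frac{\Phi(z)}{z(b_i+a_iz)}=(-1)^{r+1}\delta_i,\qquad \operatorname*{Res}_{w=1}\frac1{(b_i+a_iw)\Phi(w)}=\frac{q_r^{S+a_i}(k)}{r!}.$$

There are no other poles inside the circles, since the zeros of $P$ are negative. Adding the terms and multiplying by $(-1)^{r+1}r!$ gives (6). □

**Lemma 3.** (Common sign)
*If $0\le k\le n+r$ and $\nabla^rp_k=0$, then $\delta_1,\dots,\delta_n$ are nonzero and have the same sign.*

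**Proof.** Necessarily $1\le k\le n+r-1$. For $n=1$ we have $\delta_1=(-1)^k\binom{r+1}k\ne0$. Otherwise fix $i\ne l$ and consider

$$g(z)=\frac{(1-z)^rP(z)}{(b_i+a_iz)(b_l+a_lz)}=\sum_sg_sz^s .$$

This polynomial has degree $d=n+r-2$, only real zeros, and $g(0)\ne0$. We claim that

$$g_s^2>g_{s-1}g_{s+1},\qquad 0\le s\le d. \tag{7}$$

For $s=0$ and $s=d$ this is immediate. For the other $s$, Newton's inequalities give $g_s^2\ge\gamma\, g_{s-1}g_{s+1}$ with some $\gamma>1$. Hence (7) can fail only if two consecutive coefficients vanish. A derivative of $g$ would then have a multiple zero at 0. By Rolle's theorem this forces $g(0)=0$, a contradiction.

Let $A$, $B$ and $C$ be the coefficients of $z^k$ in $g$, $(1-z)g$ and $(1-z)^2g$. Since $b_i+a_iz=1-a_i(1-z)$,

$$0=\nabla^rp_k=A-(a_i+a_l)B+a_ia_lC,\qquad \delta_i=B-a_lC,\qquad \delta_l=B-a_iC .$$

Therefore $\delta_i\delta_l=B^2-AC=g_{k-1}^2-g_{k-2}g_k$, which is positive by (7). □

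Since $\delta_i=-\partial(\nabla^rp_k)/\partial a_i$, Lemma 3 says that all parameters push a zero in the same direction. Foucart [3] proved a monotonicity result of this kind for the derivatives of B-splines.

**Proof of Theorem 1.** *Part 1.* Let $0\le k\le n+r$ and $x_j+1\le k\le x_{j+1}$. By Lemma 1(b),

$$x_j(S+a_i)<k<x_{j+1}(S+a_i)\qquad\text{for all } i .$$

Thus all the numbers $q_r^{S+a_i}(k)$ have the strict sign $(-1)^{r-j}$. If $\nabla^rp_k$ were zero, Lemma 3 would turn (6) into a vanishing sum of nonzero terms of equal sign. Hence

$$\nabla^rp_k\ne0. \tag{8}$$

To find the sign, we deform $X$ into a constant while keeping $k$ and $j$ fixed. Regard $F(a)=\nabla^rp_k$ and the zeros $x_i(a)$ as continuous functions of $a\in[0,1]^n$. By Lemma 1(b), each zero is strictly increasing in each coordinate. Let $\ell$ be the number of coordinates equal to 1, and $n'$ the number in $(0,1)$. At a vertex of the cube $q_r(x)=(x-\ell)_r$. It follows that, for every $a$,

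$$\ell+i-1\le x_i(a)\le\ell+n'+i-1,\qquad 1\le i\le r, \tag{9}$$

with strict inequalities if $n'\ge1$.

Let $R$ be the set of all $a\in[0,1]^n$ with

$$x_j(a)+1\le k\le x_{j+1}(a)\qquad\text{and}\qquad \ell\le k\le\ell+n'+r .$$

Then $F$ has no zero on $R$. For $n'\ge1$ this is (8) applied to $X-\ell$. For $n'=0$ we have

$$F(a)=(-1)^{k-\ell}\binom r{k-\ell}. \tag{10}$$

We first join the given point, within $R$, to a level set $L$ of one of the zeros.

- If $j\ge1$, let $L=\{a:x_j(a)=k-1\}$. Lemma 1(a) and (9) show that $L\subset R$. We have $k\le n+j$, by (9) if $j<r$ and by assumption if $j=r$. Hence $x_j(1,\dots,1)\ge k-1$, and the segment from the given point to $(1,\dots,1)$ meets $L$. Up to the first meeting it stays in $R$, because $x_{j+1}$ does not decrease along it.
- If $j=0$, let $L=\{a:x_1(a)=k\}$. Again $L\subset R$ by (9). Since $x_1(0,\dots,0)=0\le k$, the segment to $(0,\dots,0)$ meets $L$, and it stays in $R$ until it does.

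In both cases $L$ has the form $\{x_i=N\}$ with an integer $N$. We now move within $L$ to a vertex. Suppose that two coordinates $\alpha_0,\beta_0$ lie in $(0,1)$, and write $\psi(\alpha,\beta)$ for $x_i$ as a function of these two. Let $\alpha_1$ be the largest $\alpha\le1$ with $\psi(\alpha,0)\le N$. For each $\alpha\in[\alpha_0,\alpha_1]$ there is a unique $\beta(\alpha)\in[0,\beta_0]$ with $\psi(\alpha,\beta(\alpha))=N$. The function $\beta$ is continuous because its graph is compact. At the end of this path $\alpha_1=1$ or $\beta(\alpha_1)=0$, so $n'$ has decreased.

The strict form of (9) excludes $n'=1$ on $L$. After finitely many steps we therefore reach a vertex in $L$. There $\ell=k-j$, and (10) gives $F=(-1)^j\binom rj$. Since $F$ does not vanish along the path, part 1 follows.

*Part 2.* The windows $W_j=(x_j,x_j+1)$, $1\le j\le r$, are disjoint. They lie in $(0,n+r)$ by (9), and each contains at most one integer. Call an integer $k\in[0,n+r]$ *settled* if it lies in no window, and let $J(k)$ be the number of windows to its left. By part 1, $\nabla^rp_k$ then has the sign $(-1)^{J(k)}$. Let $V(k)$ be the number of sign changes in $\nabla^rp_0,\dots,\nabla^rp_k$.

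For successive settled integers $k<k'$ we have

$$V(k')-V(k)\le k'-k\le J(k')-J(k)+1 .$$

The left side has the parity of $J(k')-J(k)$, so it is at most $J(k')-J(k)$. Summation gives $V(n+r)\le r$. Descartes' rule of signs, applied to $(1-z)^rP(z)$, gives $V(n+r)\ge r$. Thus there are exactly $r$ sign changes, and $V(k)=J(k)$ for every settled $k$.

Let $(u,u')$ be the $j$-th sign change. Put $k=\lceil x_j\rceil+1\le n+r$, and let $k'$ be the first settled integer with $k'\ge k$. The integers $k,\dots,k'-1$ lie in distinct windows to the right of $W_j$, so $J(k')\ge j+k'-k$. Deleting a term removes at most one sign change. Hence $V(k)\ge j$, that is, $u'\le\lceil x_j\rceil+1$.

Next put $k=\lfloor x_j\rfloor\ge0$, and let $k'$ be the last settled integer with $k'\le k$. In the same way $J(k')\le j-1-(k-k')$. The terms from $k'$ onwards have $r-J(k')$ sign changes, so those from $k$ onwards have at least $r-j+1$. Hence $u\ge\lfloor x_j\rfloor$. Together, the two bounds give $\lfloor x_j\rfloor\le m\le\lceil x_j\rceil$.

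*Part 3* is proved in Appendix A. □

### 2.3 Location by mean and variance

Let $h_1<\dots<h_r$ be the zeros of the Hermite polynomial $He_r(y)=r!\,[t^r]\,e^{yt-t^2/2}$, and put $h_0=-\infty$, $h_{r+1}=\infty$. Let $\varphi$ be the normal density with mean $\mu$ and variance $\sigma^2$. Its derivative $\varphi^{(r)}$ has the sign $(-1)^j$ between $\mu+\sigma h_j$ and $\mu+\sigma h_{j+1}$.

**Theorem 2.** (Mean value theorem)
*Let $r\ge1$.*

1. *For $1\le j\le r$,*
$$\mu+\sigma h_j\le x_j\le\mu+\sigma h_j+r-1 . \tag{11}$$
*Hence every position $m$ of the $j$-th sign change of $\nabla^rp$ satisfies $-1<m-\mu-\sigma h_j<r$.*
2. *For every integer $k\in[0,n+r]$ there is a point $\xi\in(k-r,k)$ with*
$$\operatorname{sgn}\nabla^rp_k=\operatorname{sgn}\varphi^{(r)}(\xi).$$

**Proof.** We use the following theorem, conjectured by Lax and derived by Lewis, Parrilo and Ramana [11] from work of Helton and Vinnikov [6].

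> Let $H(y,s,\tau)$ be a real homogeneous polynomial of degree $r$ with $H(1,0,0)=1$. Suppose that $H(\cdot,s,\tau)$ has only real zeros for all real $s,\tau$. Then $H=\det(yI-sA-\tau B)$ for some real symmetric $r\times r$ matrices $A$ and $B$.

Put $c_l=\sum_i(a_i-a_i^l)$, so that $c_1=0$ and $c_2=\sigma^2$. Define

$$H(y,s,\tau)=r!\,[t^r]\exp\Big(yt+\sum_{l\ge2}\frac{(-1)^{l-1}}l\big(y\tau^{l-1}+c_ls^2\tau^{l-2}\big)t^l\Big).$$

The coefficient of $t^l$ in the exponent is homogeneous of degree $l$. Thus $H$ is homogeneous of degree $r$, and $H(1,0,0)=1$. For $\tau=0$ the exponent is $yt-s^2\sigma^2t^2/2$, whence

$$H(y,s,0)=\prod_{j=1}^r(y-s\sigma h_j). \tag{12}$$

For $\tau=1$ the exponent is $(y+s^2\mu)\log(1+t)-s^2\sum_i\log(1+a_it)$, whence

$$H(y,s,1)=q_r^{S(s)}(y+s^2\mu). \tag{13}$$

Here $S(s)$ consists of the pairs $(a_i,s^2)$, and is empty if $s=0$. By (12), (13), Lemma 1(a) and homogeneity, $H(\cdot,s,\tau)$ has only real zeros for all real $s,\tau$.

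Let $A$ and $B$ be the matrices supplied by the quoted theorem. Taking $(s,\tau)=(1,0)$, $(0,1)$ and $(1,1)$ shows that the ordered eigenvalues of $A$, $B$ and $A+B$ are, respectively,

$$\sigma h_j,\qquad j-1,\qquad x_j-\mu\qquad(1\le j\le r).$$

In particular $0\le B\le(r-1)I$. The monotonicity of eigenvalues of symmetric matrices now gives (11). The bound on $m$ follows from part 2 of Theorem 1.

For part 2, suppose first that $\varphi^{(r)}$ has a zero in $(k-r,k)$. This zero is simple, so all three signs occur in the interval and there is nothing to prove. Otherwise there is a $j\in\{0,\dots,r\}$ with

$$\mu+\sigma h_j\le k-r\qquad\text{and}\qquad k\le\mu+\sigma h_{j+1}.$$

Then (11) gives $x_j+1\le k\le x_{j+1}$. By Theorem 1, $\nabla^rp_k$ has the sign $(-1)^j$, which is the sign of $\varphi^{(r)}$ throughout $(k-r,k)$. □

**Applications**

For $r=1$ we have $x_1=\mu$, and Theorem 1 is Darroch's rule. For $r=2$ the zeros are $\mu+\frac12\mp\rho$ by (4). Applying part 1 of Theorem 1 to $\nabla^2p_{k+1}$ answers the question of the introduction.

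**Corollary 1.** (Inflection points)
*Let $\rho=\sqrt{\sigma^2+1/4}$ and $0\le k\le n$. Then*

$$
\begin{aligned}
p_{k-1}+p_{k+1}&<2p_k\qquad\text{if } |k-\mu|\le\rho-\tfrac12,\\
p_{k-1}+p_{k+1}&>2p_k\qquad\text{if } |k-\mu|\ge\rho+\tfrac12 .
\end{aligned}
$$

**Remarks**

(i) In the binomial case $a_i=p$, all terms of the sum in (6) coincide. With $\nu=(n+1)p$ one finds
$$q_2^{S+p}(k+1)=k^2-(2\nu-1)k+\nu(\nu+p-2).$$
This is the quadratic $N^*(k)$ of [15, Eq. (20)]. For a general Bernoulli sum, Lemmas 2 and 3 show that an average of $n$ such quadratics vanishes at an exact inflection point.

(ii) Let $n=1$ and $a_1\to0$. Then $x_j\to j-1$ and $\mu+\sigma h_j\to0$. So the lower bound in (11) is approached for $j=1$, and the upper bound for $j=r$.

(iii) Every polynomial with nonnegative coefficients and only real zeros, other than a monomial, equals $cz^\ell P(z)$ for some Bernoulli sum. Both theorems therefore apply to its coefficients after a shift. Examples are the Stirling numbers of both kinds and the Eulerian numbers; see [13].

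## 3 Consequences for Sampling

Apart from the two trivial choices at the mode, a reflection center $k$ of the patchwork method must satisfy $p_{k-1}+p_{k+1}\le2p_k$. This is the condition $N(k)\le0$ of [15]. The following procedure finds all points of the support that satisfy it.

**Procedure ICB** (interval of concavity of a Bernoulli sum)

*Input.* The values $\mu$ and $\sigma^2$, and a routine for $p_k$ up to a constant factor.

*Set-up.*

1. Set $\rho=\sqrt{\sigma^2+1/4}$, $\;k^-=\lceil\mu-\rho-\frac12\rceil$ and $k^+=\lfloor\mu+\rho+\frac12\rfloor$.
2. If $p_{k^--1}+p_{k^-+1}>2p_{k^-}$, increase $k^-$ by 1.
3. If $p_{k^+-1}+p_{k^++1}>2p_{k^+}$, decrease $k^+$ by 1.
4. Deliver $\{k^-,\dots,k^+\}$.

The two integers in step 1 are distinct. They lie in $[0,n]$ because $\rho-\frac12\le\sigma^2<\min(\mu,n-\mu)$. Corollary 1 decides every other point of the support, so the procedure is correct. It evaluates at most six probabilities, whatever the value of $n$. Its output is the set of candidates for reflection centers, whose validity can then be examined with the sufficient conditions of [15].

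Higher differences yield polynomial hats and squeezes.

**Corollary 2.** (Sign of the interpolation error)
*Let $r\ge1$ and $0\le j\le r$. Let $k,k_1,\dots,k_r$ be distinct integers in $[0,n]\cap[x_j+1-r,\,x_{j+1}]$, and let $Q$ be the polynomial of degree less than $r$ with $Q(k_i)=p_{k_i}$. Then*

$$(-1)^j\,\big(p_k-Q(k)\big)\prod_{i=1}^r(k-k_i)>0 .$$

*In particular, this holds if the $r+1$ integers lie in $[0,n]\cap[\mu+\sigma h_j,\,\mu+\sigma h_{j+1}]$.*

**Proof.** Let $T=\{k,k_1,\dots,k_r\}$ have least element $u$ and greatest element $u'$. Newton's formula gives $p_k-Q(k)=p[T]\prod_i(k-k_i)$, where $p[T]$ is the divided difference. If an integer $v\in(u,u')$ is missing from $T$, the classical recurrence for divided differences gives

$$(u'-u)\,p[T]=(v-u)\,p\big[(T\cup\{v\})\setminus\{u'\}\big]+(u'-v)\,p\big[(T\cup\{v\})\setminus\{u\}\big].$$

By induction on $u'-u$, the number $p[T]$ is a convex combination of the numbers $\nabla^rp_l/r!$ with $u+r\le l\le u'$. All of these have the sign $(-1)^j$ by Theorem 1. The last assertion follows from (11). □

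For example, take three points $k_1<k_2<k_3$ of the support in $[\mu,\mu+\sqrt3\,\sigma]$. The parabola through the corresponding probabilities is a squeeze at the integers of $[k_1,k_2]$ and a hat at the integers of $[k_2,k_3]$. This holds for every Bernoulli sum, with no correction term.

## 4 Numerical Illustration

Table 1 compares the zeros of the polynomials (4) with the positions obtained by differencing the exact probabilities. The first example is the hypergeometric distribution with $p_k\propto\binom{15}k^2$, for which $\mu=7.5$ and $\sigma^2=1.940$. The second is the number of cycles, less one, of a uniform random permutation of ten elements. Here $a_i=1/(i+1)$ for $1\le i\le9$, so that $\mu=1.929$ and $\sigma^2=1.379$.

*Table 1. Zeros of $q_r$ and positions of the sign changes of $\nabla^rp$. Braces enclose two positions of the same sign change.*

| $r$ | Hypergeometric: zeros | Positions | Cycles: zeros | Positions |
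|---|---|---|---|---|
| 1 | 7.50 | {7, 8} | 1.93 | 2 |
| 2 | 6.52, 9.48 | 7, 9 | 1.15, 3.71 | 1, 4 |
| 3 | 5.89, 8.50, 11.11 | 6, {8, 9}, 11 | 0.73, 2.80, 5.26 | 0, 3, 5 |
| 4 | 5.42, 7.85, 10.15, 12.58 | 5, 8, 10, 13 | 0.47, 2.26, 4.29, 6.70 | 0, 2, 4, 7 |

## A Appendix

**Proof of Lemma 1.** Comparing coefficients in (5) gives

$$q_r^S(x+1)=q_r^S(x)+r\,q_{r-1}^S(x), \tag{14}$$

$$q_r^S=q_r^{S+c}+rc\,q_{r-1}^{S+c}. \tag{15}$$

Computing $(1+t)\,\partial_tG_S$ with the help of $a_i(1+t)/(1+a_it)=a_i+a_ib_it/(1+a_it)$ gives

$$q_{r+1}^S=\Big(x-r-\sum_i\nu_ia_i\Big)q_r^S-r\sum_i\nu_ia_ib_i\,q_{r-1}^{S+a_i}. \tag{16}$$

For monic polynomials $f,g$ of degrees $r$ and $r-1$, write $g\prec f$ if $f$ has $r$ distinct real zeros that are strictly separated by the zeros of $g$. In that case $f/g$ increases strictly from $-\infty$ to $\infty$ on each of the $r$ intervals cut out by the zeros of $g$, as its partial fraction expansion shows. This yields a standard fact:

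$(*)$ If $g\prec f$, then $g\prec f+sg$ for all real $s$, and each zero of $f+sg$ is strictly decreasing in $s$.

*Part (a).* We show by induction on $r$ that $q_{r-1}^S\prec q_r^S$ for all proper systems $S$. The case $r=1$ is trivial. Assume the statement for $r$. Applied to $S+a_i$, and combined with (15) and $(*)$, it gives

$$q_{r-1}^{S+a_i}\prec q_r^S\qquad\text{for all } i .$$

So each $q_{r-1}^{S+a_i}$ has the strict sign $(-1)^{r-j}$ at the $j$-th zero of $q_r^S$. At least one coefficient $\nu_ia_ib_i$ is positive, so by (16) the polynomial $q_{r+1}^S$ has the strict sign $(-1)^{r+1-j}$ there. Since it is monic of degree $r+1$, we obtain $q_r^S\prec q_{r+1}^S$. This completes the induction.

By (14) and $(*)$, also $q_{r-1}^S\prec q_r^S(\,\cdot+1)$. The $j$-th zero of $q_{r-1}^S$ is therefore greater than $x_j(S)$ and less than $x_{j+1}(S)-1$. This proves (a) for proper systems. If $S$ is not proper, then $q_r^S(x)=(x-\sum_i\nu_ia_i)_r$ and all gaps equal 1.

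*Part (b).* The values at $c=0$ and $c=1$ are immediate from (5), and the ordered zeros depend continuously on the coefficients. It suffices to compare $c<c'$ when at least one of them lies in $(0,1)$. Then $T=S+c+c'$ is proper, and (15) gives

$$q_r^{S+c}=q_r^T+rc'\,q_{r-1}^T,\qquad q_r^{S+c'}=q_r^T+rc\,q_{r-1}^T .$$

By $(*)$, $x_j(S+c)<x_j(S+c')$. □

**Proof of Theorem 1, part 3.** The Poisson distribution with mean $\lambda$ is the limit of the binomial distributions with parameters $(n,\lambda/n)$, and the polynomials (2) converge as well. In the limit,

$$q_r(x)=\sum_{l=0}^r\binom rl(x)_l(-\lambda)^{r-l},\qquad \nabla^rp_k=(-\lambda)^{-r}p_k\,q_r(k)\quad(k\ge0). \tag{17}$$

The second formula follows from $p_{k-l}=p_k(k)_l\lambda^{-l}$.

The zeros $x_j(\lambda)$ of this Charlier polynomial are real and continuous in $\lambda$, with gaps at least 1. By (11), whose proof did not use part 3, they satisfy $x_j(\lambda)\ge\lambda+h_j\sqrt\lambda$ and so tend to infinity. Given $0<\varepsilon<1$, we can therefore choose $\lambda$ and an integer $k\ge1$ with

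$$k-\varepsilon<x_j<k .$$

Then $k<x_{j+1}$, and (17) gives $(-1)^j\nabla^rp_k>0$. These strict inequalities persist for the binomial distribution with parameters $(n,\lambda/n)$ when $n$ is large.

For that binomial distribution $x_{j-1}<k-1$ and $x_{j+1}>k$, so part 2 gives $V(k)\in\{j-1,j\}$. The sign of $\nabla^rp_k$ forces $V(k)=j$. Hence the $j$-th sign change has position $m\le k-1$, and

$$m-x_j<-1+\varepsilon .$$

This proves the assertion about the infimum.

Finally, replace $X$ by $n-X$. By (3), $q_r(x)$ becomes $(-1)^rq_r(n+r-1-x)$. By (1), a position $m$ becomes $n+r-1-m$. Thus $j$ becomes $r+1-j$ and $m-x_j$ changes sign, which proves the assertion about the supremum. □

## References

[1] CAMPBELL, A., O'ROURKE, S. AND RENFREW, D. 2024. Universality for roots of derivatives of entire functions via finite free probability. arXiv:2410.06403.

[2] DARROCH, J. N. 1964. On the distribution of the number of successes in independent trials. *Ann. Math. Statist. 35*, 1317–1321.

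[3] FOUCART, S. 2005. Interlacing property for B-splines. *J. Approx. Theory 135*, 1–21.

[4] GNEDIN, A. 2024. Cross modality of the extended binomial sums. arXiv:2408.06477.

[5] GRIFFIN, M., ONO, K., ROLEN, L. AND ZAGIER, D. 2019. Jensen polynomials for the Riemann zeta function and other sequences. *Proc. Natl. Acad. Sci. USA 116*, 11103–11110.

[6] HELTON, J. W. AND VINNIKOV, V. 2007. Linear matrix inequality representation of sets. *Comm. Pure Appl. Math. 60*, 654–674.

[7] HÖRMANN, W. 1994. A universal generator for discrete log-concave distributions. *Computing 52*, 89–96.

[8] KLEINER, I. 2026. Why distance two is exceptional for Poisson-binomial point probabilities. arXiv:2610.10664.

[9] KWAŚNICKI, M. AND WSZOŁA, J. 2022. Bell-shaped sequences. arXiv:2209.08641.

[10] LEAKE, J. AND RYDER, N. 2017. Connecting the q-multiplicative convolution and the finite difference convolution. arXiv:1712.02499.

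[11] LEWIS, A. S., PARRILO, P. A. AND RAMANA, M. V. 2005. The Lax conjecture is true. *Proc. Amer. Math. Soc. 133*, 2495–2499.

[12] MATTNER, L. 2022. Extreme expectations of Bernoulli convolutions given their first few moments are attained at shifted convolutions of as few binomials. arXiv:2204.06040.

[13] PITMAN, J. 1997. Probabilistic bounds on the coefficients of polynomials with only real zeros. *J. Combin. Theory Ser. A 77*, 279–303.

[14] SAMUELS, S. M. 1965. On the number of successes in independent trials. *Ann. Math. Statist. 36*, 1272–1278.

[15] STADLOBER, E. AND ZECHNER, H. 1999. The patchwork rejection technique for sampling from unimodal distributions. *ACM Trans. Model. Comput. Simul. 9*, 59–80.
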